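# Subspace Detection by the Robust Dantzig Selector: a Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the deterministic guarantee of Qu and Xu for subspace clustering with irrelevant features. **Their theorem is false as stated, so it cannot be proved at full strength.** We exhibit seven points that satisfy its hypotheses, and for which its conclusion fails for every admissible λ. We then give a short proof of a corrected theorem on the whole published range of λ. Under the published hypotheses, every solution is nonzero and its weight on other subspaces obeys an explicit bound. That weight is zero under one more condition, which the published proof omits. The same argument gives exact subspace detection for a slightly modified linear program with no new tuning parameter, provided incoherence is measured along both the dual and the residual directions of that program.

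## 1 Introduction

Subspace clustering asks us to group points that lie on a union of low-dimensional subspaces. Sparse subspace clustering [1] does so by expressing each point as a sparse combination of the others. Soltanolkotabi and Candès [2] proved that this combination stays in the correct subspace when an inradius exceeds an incoherence parameter. Wang and Xu [3] extended the analysis to noisy data.

Qu and Xu [4] study data in which some features are arbitrary. They put the trimmed inner product of Chen, Caramanis and Mannor [5] into a penalized Dantzig selector [6], and their main theorem asserts exact subspace detection on an explicit interval of penalties. Their proof solves an oracle problem on one subspace and extends its solution by zeros. However, the oracle problem deletes rows as well as columns, and the residual on the deleted rows is never checked. We show that these rows can force a false connection. We are not aware of an earlier correction or of another proof.

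Our proof of the corrected theorem rests on one estimate, which bounds the outside rows by the inside rows, and one duality inequality. It needs no optimality conditions, active sets, polar bodies or circumradii. Linear programming duality is the only outside result, and it is used once.

Several ingredients come from earlier work.

- The oracle problem and the comparison of inradius with incoherence follow [2, 3].
- Lemma 1, the case $w=\xi$ of Lemma 3, and the test vector in Section 5.2 are from [4]. We prove all of them here.
- It is known that optimality for the Dantzig selector involves both a primal and a dual check; see [7].
- Bounding the weight outside a support by the slack in a dual certificate is a standard device [8]. Approximate subspace detection for a different program is studied in [9].
- Our modification tolerates a residual that grows with $\|c\|_1$. This idea is due to Rosenbaum and Tsybakov [10].

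## 2 Problem Setup and Method

### 2.1 Notation and model

The clean matrix $A\in\mathbb R^{D\times N}$ has unit columns $a_1,\dots,a_N$. Each column lies in, and is assigned to, one of the subspaces $S_1,\dots,S_L$. The observed points $x_1,\dots,x_N$ are obtained by appending at most $D_1$ arbitrary rows to $A$.

The robust inner product $G_{jk}$ is the sum of the coordinatewise products of $x_j$ and $x_k$, after discarding the $D_1$ products of largest absolute value. Ties are broken by coordinate index, so $G$ is symmetric.

**Table 1: Notation, for a fixed point $a_i$ assigned to $S_l$.**

| Symbol | Meaning |
|---|---|
| $T$ | Indices of the other points assigned to $S_l$ |
| $O$ | Indices of the points assigned to other subspaces |
| $e_i$ | The $i$th coordinate vector of $\mathbb R^N$ |
| $c_O$ | Restriction of $c$ to $O$ |
| $\lVert y\rVert_J$ | $\max_{j\in J}\lvert y_j\rvert$, or $0$ if $J$ is empty |
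| $\epsilon$ | Largest absolute value of an entry of $A$ |
| $\delta$ | $2D_1\epsilon^2$ |

### 2.2 Method

For $\kappa\in\{0,1\}$ and $\lambda>0$, we minimize

$$
F_\kappa(c)=\|c\|_1+\max\Big\{\lambda\|G(e_i-c)\|_{T\cup O},\ \kappa(1+\|c\|_1)\Big\} \tag{1}
$$

over $c\in\mathbb R^N$ with $c_i=0$. This is a linear program. It does not use the cluster labels, since $T\cup O$ consists of all indices other than $i$.

For $\kappa=0$, the objective is $\|c\|_1+\lambda\|\hat\Sigma c-\hat\gamma\|_\infty$, with $\hat\Sigma=(G_{jk})_{j,k\ne i}$ and $\hat\gamma=(G_{ji})_{j\ne i}$. This is the **robust Dantzig selector** of [4]. We call the case $\kappa=1$ the **modified selector**.

**Definition 1 (Subspace detection).** The subspace detection property holds if, for every $i$, every minimizer $c^*$ of (1) satisfies $c^*\ne0$ and $c^*_O=0$.

## 3 Main Results

### 3.1 Inradius and incoherence

**Definition 2 (Inradius).** Let $r_l$ be the largest number such that, for every $i$ assigned to $S_l$, the set $\operatorname{conv}\{\pm a_j:j\in T\}$ contains the ball of $S_l$ with center $0$ and radius $r_l$. Put $r=\min_l r_l$. Note that $r\le1$.

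The *oracle problem* is (1) with $c$ supported on $T$ and with $\|\cdot\|_{T\cup O}$ replaced by $\|\cdot\|_T$. Let $p$ be its value and $\hat c$ a minimizer, and put $\hat w=e_i-\hat c$. The oracle objective is the maximum of

$$
\|c\|_1+\langle\xi,G(e_i-c)\rangle+\kappa s(1+\|c\|_1) \tag{2}
$$

over $s\in[0,1]$ and $\xi$ supported on $T$ with $\|\xi\|_1\le(1-s)\lambda$. Exchanging the minimum and the maximum by linear programming duality gives such a pair $(\xi,s)$ with

$$
\|G\xi\|_T\le1+\kappa s,\qquad (G\xi)_i+\kappa s=p. \tag{3}
$$

For each $i$, fix any choice of $\hat c$ and $(\xi,s)$.

When $\kappa=0$ we may take $s=0$, and $\xi$ is the oracle dual solution used in [4]. The dual constraint is printed there as $\|\xi\|_1=\lambda$. Our formulation admits every dual optimum, including those of norm $\lambda$, and our counterexample works under either convention.

**Definition 3 (Incoherence).** Let $\mu_l\ge0$ be the smallest number such that, for every $i$ assigned to $S_l$,

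$$
\|A^\top Aw\|_O\le\mu_l\|Aw\|_2 \tag{4}
$$

holds for $w=\xi$ when $\kappa=0$, and for both $w=\xi$ and $w=\hat w$ when $\kappa=1$.

For $\kappa=0$, this is the incoherence of [4].

### 3.2 The published statement

Our standing hypothesis is that $\mu_l<r_l$ for all $l$ and

$$
0<\frac1{r^2-2r\delta-\delta}<\lambda<\min_l\frac{r_l-\mu_l}{\delta(r_l+\mu_l)}. \tag{H}
$$

The upper bound is $+\infty$ if $\delta=0$. It is equivalent to

$$
\theta_l:=\frac{\mu_l}{r_l}(1+\lambda\delta)+\lambda\delta<1\quad\text{for all }l.
$$

Theorem 1 of [4], as derived in Lemma 1 and Sections 1.1–1.3 of its supplement, asserts that (H) implies subspace detection for $\kappa=0$. Its endpoints are written as

$$
\frac1{r^2-4D_1\epsilon_1\epsilon_2r-2D_1\epsilon_2^2}
\quad\text{and}\quad
\min_l\frac{r_l-\mu_l}{2D_1\epsilon_2^2(r_l+\mu_l)},
$$

where $\epsilon_1$ bounds the entries of $a_i$ and $\epsilon_2$ bounds those of the other points. Since $i$ ranges over all points, both constants are at least $\epsilon$. Thus (H) is the widest instance of the published interval.

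### 3.3 Correction and counterexample

**Theorem 1 (Corrected deterministic guarantee).** *Fix $\kappa\in\{0,1\}$ and assume (H), with $\mu_l$ as in Definition 3 for this $\kappa$. Let $a_i$ be assigned to $S_l$, and let $c^*$ minimize $F_\kappa$. Then $c^*\ne0$, and the following hold.*

**(a)** *If $\kappa=0$, then*

$$
\|c^*_O\|_1\le\frac{2\lambda\delta(1+1/r)}{1-\theta_l}.
$$

**(b)** *If $\kappa=0$ and, in addition, $\|G\hat w\|_O\le\|G\hat w\|_T$, then $c^*_O=0$.*

**(c)** *If $\kappa=1$, then $c^*_O=0$. Hence the modified selector has the subspace detection property.*

**Theorem 2 (Counterexample).** *Let $D\ge16$ be divisible by $4$, and let $D_1=1$ and $\kappa=0$. There is a data set of seven points, with clean parts on two lines, for which (H) reads*

$$
\frac D{D-6}<\lambda<\frac D6,
$$

*yet for every $\lambda>4/3$, every minimizer for the first point has $\|c_O^*\|_1\ge\delta/6>0$. In particular, for $D=16$, subspace detection fails on the entire published interval $(8/5,\,8/3)$.*

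**Remark 1.** Each part of Theorem 1 differs from the published statement, as Theorem 2 requires.

- Part (a) keeps the program and the hypotheses, and weakens the conclusion. Taking $\lambda=2$ and $D\to\infty$ in Theorem 2 shows that its linear dependence on $\delta$ cannot be improved.
- Part (b) keeps the program and the conclusion, and adds the omitted condition.
- Part (c) keeps the conclusion and the formula for the interval. It changes the program and the directions that define $\mu_l$.

**Remark 2.** The second direction in part (c) costs little for random data. Suppose the oracle solutions are chosen by a fixed measurable rule from the observed points assigned to $S_l$. Suppose also that every other clean point is uniform on the unit sphere and independent of those points. The spherical cap bound $\Pr(|\langle a,z\rangle|>t\|z\|_2)\le2e^{-Dt^2/2}$ holds for uniform $a$ and fixed $z$ [11]. A union bound over at most $2N^2$ pairs gives $\max_l\mu_l\le\sqrt{6\log N/D}$ with probability at least $1-4/N$. This is the same incoherence level as in [4].

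The random-model theorem of [4] is deduced from its deterministic theorem, so its proof inherits the gap. We make no claim about whether that statement is true.

## 4 Preliminary Lemmas

Throughout Sections 4 and 5 we assume (H) and fix a point $a_i$ assigned to $S_l$.

**Lemma 1.** *For all $w\in\mathbb R^N$, we have $\|Gw-A^\top Aw\|_\infty\le\delta\|w\|_1$.*

*Proof.* It suffices to show $|G_{jk}-\langle a_j,a_k\rangle|\le\delta$. If no clean product is discarded, then every irrelevant product is discarded, and the error is zero. Otherwise, every retained product is bounded in absolute value by a discarded clean one, and hence by $\epsilon^2$. The error then consists of at most $D_1$ discarded clean products and at most $D_1$ retained irrelevant ones, each of size at most $\epsilon^2$. ∎

**Lemma 2.** *Every $z\in S_l$ equals $Ag$ for some $g$ supported on $T$ with $\|g\|_1\le\|z\|_2/r_l$. Moreover, $r_l\|z\|_2\le\|A^\top z\|_T$.*

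*Proof.* The first assertion restates Definition 2. The second follows from

$$
\|z\|_2^2=\langle A^\top z,g\rangle\le\|A^\top z\|_T\,\|z\|_2/r_l.\qquad∎
$$

The next estimate applies to dual vectors and to residuals alike.

**Lemma 3.** *Let $w$ be supported on $T\cup\{i\}$ and satisfy (4). If $\|Gw\|_T\le m$ and $\|w\|_1\le\lambda m$, then $\|Gw\|_O\le\theta_l m$.*

*Proof.* Since $Aw\in S_l$, Lemmas 1 and 2 give $r_l\|Aw\|_2\le(1+\lambda\delta)m$. By Lemma 1 and (4),

$$
\|Gw\|_O\le\mu_l\|Aw\|_2+\lambda\delta m\le\theta_l m.\qquad∎
$$

## 5 Proof of Theorem 1

### 5.1 The dual certificate and the upper bound on λ

Put $m=1+\kappa s\ge1$. By (3) and $\|\xi\|_1\le\lambda$, Lemma 3 applies to $\xi$ and gives $\|G\xi\|_O\le\theta_lm$.

For every $c$ with $c_i=0$, Hölder's inequality shows that $F_\kappa(c)$ is at least the expression (2). Using (3) and the symmetry of $G$, we get

$$
F_\kappa(c)\ \ge\ p+m\|c\|_1-\langle G\xi,c\rangle\ \ge\ p+(1-\theta_l)\|c_O\|_1. \tag{5}
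$$

The upper bound on $\lambda$ says that $\theta_l<1$. Therefore, if $F_\kappa(\hat c)=p$, every minimizer vanishes on $O$.

In part (b), the additional hypothesis says exactly that $F_0(\hat c)=p$.

In part (c), apply Lemma 3 to $\hat w$ with

$$
m'=\max\{\|G\hat w\|_T,\ \|\hat w\|_1/\lambda\}.
$$

It gives $\|G\hat w\|_O\le m'$. Since $\|\hat w\|_1=1+\|\hat c\|_1$, we obtain $F_1(\hat c)=\|\hat c\|_1+\lambda m'=p$. This proves $c_O^*=0$ in both (b) and (c).

### 5.2 The lower bound on λ

We next show that $c^*\ne0$. Let $b$ have the least $\ell_1$ norm among vectors supported on $T$ with $Ab=a_i$, and put $\tau=\delta(1+1/r)$. Lemmas 1 and 2 give

$$
\|b\|_1\le1/r,\qquad\|G(e_i-b)\|_\infty\le\tau,\qquad\|Ge_i\|_T\ge r-\delta.
$$

Hence

$$
F_0(b)\le\|b\|_1+\lambda\tau\le\frac1r+\lambda\tau<\lambda(r-\delta)\le F_0(0), \tag{6}
$$

where the strict inequality is the lower bound in (H), rearranged. By convexity, $0$ is not even a local minimizer of $F_0$.

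Inequality (6) also gives $F_0(0)>1$. So near $c=0$ the first entry of the maximum in (1) exceeds $1+\|c\|_1$, and $F_1=F_0$ there. Thus $0$ does not minimize $F_1$ either.

### 5.3 Bounding the weight on other subspaces

It remains to prove (a), so let $\kappa=0$. We claim that

$$
\|b\|_1\le p+\lambda\tau. \tag{7}
$$

If $\|\hat c\|_1\ge1/r$, this holds because $p\ge\|\hat c\|_1\ge\|b\|_1$.

Otherwise $\delta\|\hat w\|_1\le\tau$. Lemmas 1 and 2 then give a vector $g$ supported on $T$ with $Ag=A\hat w$ and

$$
\|g\|_1\le\frac{\|A\hat w\|_2}{r}\le\frac{\|G\hat w\|_T+\tau}{r^2}\le\lambda\big(\|G\hat w\|_T+\tau\big).
$$

Since $A(\hat c+g)=a_i$, we have $\|b\|_1\le\|\hat c\|_1+\|g\|_1\le p+\lambda\tau$, which is (7).

By (6) and (7), $F_0(c^*)\le F_0(b)\le p+2\lambda\tau$. Substituting into (5) proves (a). ∎

## 6 Proof of Theorem 2

### 6.1 Construction of the data

Let $u=(1,\dots,1)/\sqrt D$, and obtain $v$ from $u$ by changing the signs of $D/4$ coordinates. Then $\langle u,v\rangle=1/2$. Put $t=1/(2D)$ and, writing the irrelevant feature first, take

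$$
x_1=(t,u),\qquad x_2=x_3=x_4=(1,u),\qquad x_5=x_6=x_7=(3,v).
$$

The subspaces are the lines through $u$ and $v$. We have $r_1=r_2=1$ and $\delta=2/D$.

Every clean product has absolute value $1/D$. The irrelevant product exceeds $1/D$, and is therefore the one discarded, except for the pairs $(1,j)$ and $(j,1)$ with $j\le4$. For those pairs a clean product is discarded instead. All their clean products equal $1/D$, so tie-breaking plays no role. Thus

$$
G_{1j}=G_{j1}=1-\frac1D+t=1-t\qquad(j=2,3,4).
$$

Every other entry of $G$, apart from $G_{11}$, equals the clean inner product.

### 6.2 The range of λ

Each $A\xi$ lies on one of the two lines, so $\mu_1,\mu_2\le1/2$. To see that equality holds, we check that $A\xi\ne0$ whenever $1<\lambda<1/\delta$, a range that contains every $\lambda$ allowed by (H).

For $i\ne1$, the set $T$ contains an index $j$ with $x_j=x_i$. The vector $e_j$ is dual feasible with value $1$, whereas $A\xi=0$ would give a value of at most $\lambda\delta<1$ by Lemma 1. For $i=1$, the dual value is $(1-t)\sum_j\xi_j$, which is positive at the optimum, and $A\xi=(\sum_j\xi_j)u$.

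So the dual directions are $\pm u$ and $\pm v$, and $\mu_1=\mu_2=1/2$. Hypothesis (H) becomes $D/(D-6)<\lambda<D/6$.

The convention $\|\xi\|_1=\lambda$ gives the same result. Every $T$ contains two indices $j\ne k$ with $x_j=x_k$. Adding a suitable multiple of $e_j-e_k$ to $\xi$ raises its norm to $\lambda$ without changing $G\xi$ or $A\xi$.

### 6.3 The optimal solutions

Take $i=1$, and put $\alpha=c_2+c_3+c_4$ and $\beta=c_5+c_6+c_7$. The residual $G(e_1-c)$ is constant on $T$ and constant on $O$, with values

$$
\rho_T=1-t-\alpha-\frac\beta2,\qquad\rho_O=\frac12-\frac\alpha2-\beta.
$$

Adding these equations gives

$$
\|c\|_1\ge\alpha+\beta=1-\frac{2t}3-\frac23(\rho_T+\rho_O).
$$

Consequently,

$$
F_0(c)\ge1-\frac{2t}3+\Big(\lambda-\frac43\Big)\max\{|\rho_T|,|\rho_O|\}.
$$

The vector $c=(1-4t/3)e_2+(2t/3)e_5$ has $\rho_T=\rho_O=0$ and attains the value $1-2t/3$. Hence, for $\lambda>4/3$, every minimizer has $\rho_T=\rho_O=0$. These two equations force $\beta=2t/3=\delta/6$, so $\|c_O^*\|_1\ge\delta/6$. ∎

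### 6.4 The gap in the published proof

Lemma 1 of the supplement to [4] requires a dual vector supported on rows where the *full* residual is largest in absolute value. Section 1.1 of that supplement supplies one supported on rows where the *oracle* residual is largest. These rows qualify only if $\|G\hat w\|_O\le\|G\hat w\|_T$, which is the condition in Theorem 1(b).

In the example, the oracle solution has $\alpha=1-t$ and $\beta=0$. Its residual is $0$ on $T$ and $t/2$ on $O$, so the condition fails.

## References

[1] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013. arXiv:1203.1005.

[2] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012. arXiv:1112.4258.

[3] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *ICML*, 2013. arXiv:1309.1233.

[4] C. Qu and H. Xu. Subspace clustering with irrelevant features via robust Dantzig selector. *NIPS*, 2015, with supplementary material.

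[5] Y. Chen, C. Caramanis and S. Mannor. Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725, 2013.

[6] E. J. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 2007.

[7] M. S. Asif and J. Romberg. Dantzig selector homotopy with dynamic measurements. *Proc. SPIE, Computational Imaging VII*, 2009.

[8] M. Grasmair, M. Haltmeier and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Communications on Pure and Applied Mathematics*, 2011.

[9] E. Elhamifar, M. Soltanolkotabi and S. Sastry. Approximate subspace-sparse recovery with corrupted data via constrained $\ell_1$-minimization. arXiv:1412.7260, 2014.

[10] M. Rosenbaum and A. B. Tsybakov. Sparse recovery under matrix uncertainty. *Annals of Statistics*, 38(5):2620–2651, 2010.

[11] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.
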